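\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{amsfonts}
\usepackage{amsmath}
\numberwithin{equation}{section}

\newcommand{\qed}{\hfill $\Box$\medskip}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact Exponential Rate of the Turnpike Property in a Black--Scholes Market with General Utility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
We answer two questions about a long-term investor in a Black--Scholes market with a positive interest rate: for which utilities does the optimal portfolio converge exponentially fast to a Merton portfolio, and what is the exact exponent? The utility is only assumed to be concave, strictly increasing and of at most sublinear power growth. We show that convergence to the Merton portfolio with relative risk aversion $1-p$ is exponential, at one wealth level or equivalently at all of them, if and only if $\int_1^\infty U'(x)^\zeta dx$ converges for $\zeta>1/(1-p)$ and has a simple pole at $1/(1-p)$. We then compute the exponent from the singularities of the Mellin transform of the inverse marginal utility. The formula is exact at every wealth level with at most one exception, and an exception can occur. Under the hypotheses of Bian and Zheng (2015) we replace their exponent by the best possible one and give an explicit error bound, which still decays exponentially when the interest rate is zero.

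\section{Introduction}
A portfolio turnpike theorem says that an investor with a distant horizon may trade almost as if her utility were a power utility. Consider a Black--Scholes market with interest rate $r>0$, volatility $\sigma>0$ and Sharpe ratio $\theta>0$. Let $A(t,x)$ be the optimal amount held in the stock when the utility is $U$, the wealth is $x$ and the time to horizon is $t$. For the utility $x^p/p$ with $p<1$ (read $\ln x$ if $p=0$) this amount is $\theta\gamma x/\sigma$, where $\gamma=1/(1-p)$. The turnpike property is the statement that
\begin{equation}\label{error}
\Err(t,x):=A(t,x)-\frac{\theta\gamma}{\sigma}\,x
\end{equation}
tends to $0$ as $t\to\infty$. Since actual horizons are finite, one would like to have an estimate
\begin{equation}\label{rate}
|\Err(t,x)|\le D(x)e^{-ct},\qquad t\ge1,\ x>0,
\end{equation}
and to know how large $c>0$ can be.

The turnpike property itself has a long history. Huberman and Ross (1983) relate it, in discrete time, to regular variation of the marginal utility. In continuous time it is proved under various conditions by Cox and Huang (1992), Huang and Zariphopoulou (1999) and Dybvig et al.\ (1999), and in incomplete markets by Guasoni et al.\ (2014).

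The estimate (\ref{rate}) is due to Bian and Zheng (2015), the work closest to ours. Let $I$ be the inverse marginal utility. Their Theorem 3.13 assumes that $U(0)$ is finite, that $I$ is continuous, and that
\begin{equation}\label{CH}
|y^\gamma I(y)-1|\le Ky^\alpha,\qquad 0<y\le1,
\end{equation}
for some $K>0$ and $0<\alpha\le\gamma$, a condition that goes back to Cox and Huang (1992). It gives (\ref{rate}) with $c=r\alpha/\gamma$. (In their notation $\gamma=1-q$ and $\alpha=\alpha_1$.) Bian and Zheng (2019) give sufficient conditions for exponential convergence in the presence of consumption, and Geng and Zariphopoulou (2017) treat forward performance criteria. Yamamichi (2025) bounds the error by a power of the bond price in complete factor models, and recovers the exponent $r\alpha/\gamma$ when the coefficients are constant. These results are upper bounds on the error under sufficient conditions. A larger exponent is found by direct computation for a particular mixture of powers in Bian and Zheng (2015, Example 3.15). We know of no necessary condition for (\ref{rate}), and of no formula for the true exponent of a general utility.

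In this paper we provide both, for every concave, strictly increasing utility of at most sublinear power growth. Our main result is Theorem \ref{main}. Its first part states that (\ref{rate}) holds for some $c>0$ if and only if
\begin{equation}\label{zeta}
Z(\zeta)=\int_1^\infty U'(x)^\zeta\,dx
\end{equation}
converges for $\re\zeta>\gamma$ and extends meromorphically to a neighborhood of $\gamma$ with a simple pole at $\gamma$. If this fails, the convergence is not exponential at any wealth level. The criterion does not involve the market coefficients.

The second part gives the exponent. Put
\begin{equation}\label{Lambda}
\Lambda(\zeta)=(\gamma-\zeta)\Big(\frac r\gamma+\frac{\theta^2\zeta}{2}\Big).
\end{equation}
When the criterion holds, let $c_U$ be the supremum of the $c$ for which the Mellin transform of $I$ continues to the region $\{\re\Lambda<c\}$ with no singularity other than the pole at $\gamma$ (see (\ref{cU}) for the precise definition). Then (\ref{rate}) holds for every $c<c_U$, and there is at most one wealth level at which the error decays with an exponent larger than $c_U$.

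The theorem has several consequences. For utilities with $U(0)$ finite that satisfy (\ref{CH}), we find the best possible exponent (Corollary \ref{sharp}). It is strictly larger than $r\alpha/\gamma$ whenever $\alpha<\gamma$. For instance, if $r=0.02$, $\theta=0.4$, $p=1/2$ and $\alpha=1$, it is $0.09$ instead of $0.01$. The error bound behind it has explicit constants and also holds for $r=0$ (Theorem \ref{explicit}). If $y^\gamma I(y)$ is monotone near $0$, then (\ref{CH}) is, up to scaling, necessary for exponential convergence (Corollary \ref{converse}). In general it is not necessary. In fact (\ref{CH}) imposes a ceiling on the exponent of a non-power utility (Theorem \ref{rigid}), while piecewise linear utilities whose marginal utility is not even regularly varying can have arbitrarily large exponents (Example \ref{grid}).

Some of our tools are borrowed. The reduction to a linear parabolic equation is standard, see Bian and Zheng (2015) and K\"allblad and Zariphopoulou (2017), and the idea of applying the maximum principle to the error comes from the former paper. Reading asymptotics from the singularities of a Mellin transform is classical, see Flajolet et al.\ (1995), as are the theorem of Landau and the transform of Carleman used below. The main work lies in the converse direction. Information on the portfolio at a fixed wealth level is information on the linear equation along an unknown curve, and we must control this curve before we can recover the transform.

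The paper proceeds as follows. Section 2 represents the optimal portfolio and defines $c_U$. Section 3 proves the main theorem, identifies the utilities with the fastest convergence and gives examples. Section 4 treats condition (\ref{CH}). Section 5 concludes.

\section{Optimal Portfolio and Mellin Transform}
The market has a bank account with interest rate $r$ and a stock with price $dS=\mu S\,ds+\sigma S\,dW$, where $W$ is a standard Brownian motion generating the filtration. The coefficients are constant, $\sigma>0$ and $\theta=(\mu-r)/\sigma>0$. We assume $r>0$ unless we say otherwise. The investor maximizes $E[U(X_T)]$ over self-financing strategies with nonnegative wealth $X$ and $X_0=x>0$. The following assumption is in force throughout.

\begin{assumption}\label{utility}
$U:(0,\infty)\to\R$ is concave and strictly increasing, and $U(x)\le C(1+x^{\bar p})$ for some $C>0$ and $0<\bar p<1$.
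\end{assumption}

We set $U(0)=U(0+)$, which may be $-\infty$, and write $U'$ for the right derivative. Define
\[
I(y)=\sup\{x>0:U'(x)>y\},\qquad f(z)=I(e^{-z}),
\]
with $\sup\emptyset=0$ here and below. The dual function $V(y)=\sup_{x\ge0}(U(x)-xy)$ satisfies $V(y)=U(I(y))-yI(y)$ and $V'=-I$ a.e. We fix $p<1$ and $\gamma=1/(1-p)$, and assume no relation between $p$ and $U$. Concavity gives $U'(x)=O(x^{\bar p-1})$ as $x\to\infty$. Hence $f$ is nondecreasing and, for some $C>0$ and $N\ge\gamma$,
\begin{equation}\label{fgrowth}
f(-\infty)=0,\qquad f(\infty)=\infty,\qquad 0\le f(z)\le C(1+e^{Nz}).
\end{equation}

The quadratic (\ref{Lambda}) can be written as $\Lambda(\zeta)=c_*-\frac{\theta^2}{2}(\zeta-m)^2$, where
\begin{equation}\label{mc}
m=\frac\gamma2-\frac{r}{\gamma\theta^2}<\gamma,\qquad
c_*=r+\frac{\theta^2m^2}{2}=\frac12\Big(\frac{\gamma\theta}{2}+\frac{r}{\gamma\theta}\Big)^2 .
\end{equation}
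Note that $\Lambda(\gamma)=0$ and $\Lambda(0)=r$. Let $\phi_t$ be the normal density with mean $0$ and variance $\theta^2t$, and let
\begin{equation}\label{kernel}
G(t,u)=e^{-rt}\phi_t(u-m\theta^2t)=e^{-c_*t+mu}\phi_t(u).
\end{equation}
For all complex $\zeta$ we have
\begin{equation}\label{symbol}
\int_\R G(t,u)e^{-\zeta u}\,du=e^{-\Lambda(\zeta)t}.
\end{equation}
For $t>0$ and $\xi\in\R$ define
\[
w(t,\xi)=\int_\R G(t,\xi-z)f(z)\,dz,\qquad \Delta=w_\xi-\gamma w.
\]
The coordinate $\xi$ is chosen so that the power utility, for which $f(z)=e^{\gamma z}$, gives the stationary solution $w=e^{\gamma\xi}$.

\begin{lemma}\label{portfolio}
Let $r\ge0$. The function $w$ is smooth, $w_\xi>0$, and $w(t,\cdot)$ maps $\R$ onto $(0,\infty)$. Both $w$ and $\Delta$ tend to $0$ as $\xi\to-\infty$, locally uniformly in $t>0$, and both are annihilated by
\[
\mathcal L=\partial_t-\tfrac12\theta^2\partial_\xi^2+m\theta^2\partial_\xi+r.
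\]
If $\xi(t,\cdot)$ denotes the inverse of $w(t,\cdot)$, then $A(t,x)=\frac\theta\sigma w_\xi(t,\xi(t,x))$, and so
\begin{equation}\label{key}
\Err(t,x)=\frac\theta\sigma\,\Delta(t,\xi(t,x)).
\end{equation}
\end{lemma}

\pf By (\ref{fgrowth}) we may differentiate under the integral. We have $\mathcal LG=0$ and $w_\xi=\int G(t,\xi-z)\,df(z)>0$. The limits at $\pm\infty$ follow by monotone and dominated convergence from $w=\int G(t,u)f(\xi-u)\,du$ and $w_\xi=\int G_u(t,u)f(\xi-u)\,du$.

The rest is the martingale method, see Karatzas and Shreve (1998, Chapter 3). Let $H_s=\exp(-(r+\theta^2/2)s-\theta W_s)$ and $\nu=r+(m-\frac12)\theta^2$. A Gaussian change of measure gives
\[
E[H_tI(yH_t)]=w(t,\nu t-\ln y).
\]
Choose $y$ so that $E[H_TI(yH_T)]=x$. Every admissible wealth process satisfies $E[H_TX_T]\le x$ and $U(X_T)\le V(yH_T)+yH_TX_T$, and both are equalities for $X_T=I(yH_T)$. Here $V(yH_T)$ is integrable, because $|V(y)|\le C(y+y^{-N})$. So $I(yH_T)$ is the optimal terminal wealth. It is unique, since $H_T$ has a density and $U(x)-xy$ has a unique maximizer for all but countably many $y$. The wealth process that replicates it is $w(T-s,\nu(T-s)-\ln(yH_s))$. By It\^o's formula its diffusion coefficient is $\theta w_\xi$, and this must equal $\sigma A$.
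\qed

We now introduce the two halves of the Mellin transform of $I$:
\begin{align*}
M_+(\zeta)&=\int_0^1y^{\zeta-1}I(y)\,dy=\int_0^\infty e^{-\zeta z}f(z)\,dz,\\
M_-(\zeta)&=-\int_1^\infty y^{\zeta-1}I(y)\,dy=-\int_{-\infty}^0e^{-\zeta z}f(z)\,dz.
\end{align*}
They converge at least for $\re\zeta>N$ and $\re\zeta<0$, respectively. The pair $M=(M_+,M_-)$ is known as the Carleman transform of $f$, see Katznelson (2004, Chapter VI). For the power utility both halves equal $1/(\zeta-\gamma)$.

For $c>0$ let
\[
\Omega_c=\{\zeta:\re\Lambda(\zeta)<c\}
=\Big\{a+i\omega:\ (a-m)^2-\omega^2>\frac{2(c_*-c)}{\theta^2}\Big\}.
\]
We shall use the following elementary properties of these sets.
\begin{itemize}
\item $\Omega_c$ contains $[\gamma,\infty)$ and is invariant under $\zeta\mapsto2m-\zeta$.
\item With each point, $\Omega_c$ contains the vertical segment joining it to the real axis. So its intersection with a vertical half-plane is connected whenever the real points of this intersection form an interval.
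\item If $c>c_*$, then $\Omega_c$ is connected and contains $\R$. If $c\le c_*$, it has two components $\Omega_c^\pm\subset\{\pm(\re\zeta-m)>0\}$.
\item If $c\le r$, then $\re\zeta<m-|m|\le0$ on $\Omega_c^-$.
\end{itemize}

We say that $M$ {\it continues to} $\Omega_c$ if there is a holomorphic function $P$ on $\Omega_c$ such that
\begin{equation}\label{P}
P(\zeta)=(\zeta-\gamma)M_\pm(\zeta)\quad\mbox{for all real $\zeta$ near $\pm\infty$}.
\end{equation}
Such a $P$ is unique. We call $k=P(\gamma)$ the {\it residue}; it does not depend on $c$. Define
\begin{equation}\label{cU}
c_U=\sup\{c>0:\ M\mbox{ continues to $\Omega_c$ and }k\ne0\}\in[0,\infty].
\end{equation}
Our aim is to compare $c_U$ with the true exponent at wealth $x$,
\[
c(x)=\sup\{c>0:\ \Err(t,x)=O(e^{-ct})\mbox{ as }t\to\infty\}\in[0,\infty].
\]

We need Landau's theorem, see Widder (1941, Chapter II, Theorem 5b).

\begin{lemma}[Landau]\label{landau}
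Let $g$ be locally integrable on $[0,\infty)$ and of one sign near $\infty$. If the abscissa of convergence of $\int_0^\infty e^{-\zeta z}g(z)\,dz$ is finite, then it is a singular point of this function.
\end{lemma}

Thus, if $M_+$ continues holomorphically along a real interval $(a,\infty)$, its integral converges for $\re\zeta>a$. By reflection, if $M_-$ continues holomorphically along $(-\infty,a)$, its integral converges for $\re\zeta<a$.

\section{Exponential Convergence and Exact Rate}
We prove the main theorem after three lemmas. The first passes from the transform to the behavior of $w$.

\begin{lemma}\label{direct}
Suppose that $M$ continues to $\Omega_c$ with residue $k$, and let $0<c'<c$. Then, for each integer $j\ge0$,
\[
\partial_\xi^j\big(w(t,\xi)-ke^{\gamma\xi}\big)=O(e^{-c't})\quad\mbox{as }t\to\infty,
\]
locally uniformly in $\xi$. In particular $k\ge0$.
\end{lemma}

\pf Increasing $c'$ slightly, we may assume $c'\ne c_*$. Choose $L>0$ with $m+L>N$ and $m-L<0$. Let $\ell_\pm$ be the lines $\re\zeta=m\pm L$, with $\ell_+$ oriented upwards and $\ell_-$ downwards. Fourier inversion in (\ref{symbol}) gives
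\[
G(t,u)=\frac1{2\pi i}\int_{a-i\infty}^{a+i\infty}e^{\zeta u-\Lambda(\zeta)t}\,d\zeta
\]
for every real $a$. We insert this in the definition of $w$, with $a=m+L$ for $z>0$ and $a=m-L$ for $z<0$. By Fubini's theorem,
\begin{equation}\label{contour}
w(t,\xi)=\frac1{2\pi i}\sum_\pm\int_{\ell_\pm}e^{\zeta\xi-\Lambda(\zeta)t}M_\pm(\zeta)\,d\zeta .
\end{equation}

The set $B=\Omega_{c'}\cap\{|\re\zeta-m|<L\}$ is bounded, contains $\gamma$, and has closure in $\Omega_c$. Its positively oriented boundary consists of a segment of $\ell_+$, a segment of $\ell_-$, and arcs of the hyperbola $\re\Lambda=c'$. On the two segments $P(\zeta)/(\zeta-\gamma)=M_\pm(\zeta)$, by the identity theorem. The residue theorem gives
\[
ke^{\gamma\xi}=\frac1{2\pi i}\int_{\partial B}e^{\zeta\xi-\Lambda(\zeta)t}\frac{P(\zeta)}{\zeta-\gamma}\,d\zeta .
\]
When we subtract this from (\ref{contour}), the two segments cancel, and
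\[
w(t,\xi)-ke^{\gamma\xi}=\frac1{2\pi i}\int_\Gamma e^{\zeta\xi-\Lambda(\zeta)t}\widetilde M(\zeta)\,d\zeta .
\]
Here $\Gamma$ consists of the compact arcs, on which $\widetilde M=P/(\zeta-\gamma)$, and of four vertical half-lines, on which $\widetilde M=M_\pm$. On $\Gamma$ both $\widetilde M$ and $\re\zeta$ are bounded, and $\re\Lambda\ge c'$. For $t\ge1$ it follows that $|e^{-\Lambda(\zeta)t}|\le e^{-c'(t-1)}|e^{-\Lambda(\zeta)}|$, and the last factor has Gaussian decay along the half-lines. Differentiating under the integral gives the estimates. Finally, $k=\lim_{t\to\infty}w(t,0)\ge0$.
\qed

The second lemma goes the other way, using decay at only one or two points.

\begin{lemma}\label{inverse}
Let $c>0$. Then $M$ continues to $\Omega_c$ in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $c\le r$ and $\Delta(t,\xi)=O(e^{-ct})$ as $t\to\infty$ for one value of $\xi$;
\item[\rm(b)] $\Delta(t,\xi)=O(e^{-ct})$ as $t\to\infty$ for two distinct values $\xi_1,\xi_2$.
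\end{enumerate}
\end{lemma}

\pf Write $\zeta=m+\lambda$ and $\zeta'=m-\lambda$. For real $\lambda>0$ and $u\ne0$ we have the standard formulas
\[
\int_0^\infty e^{-\theta^2\lambda^2t/2}\phi_t(u)\,dt=\frac{e^{-\lambda|u|}}{\theta^2\lambda},\qquad
\int_0^\infty e^{-\theta^2\lambda^2t/2}\phi_t'(u)\,dt=-\frac{{\rm sgn}(u)\,e^{-\lambda|u|}}{\theta^2}.
\]
Together with (\ref{kernel}) they give
\[
\theta^2\lambda\int_0^\infty e^{\Lambda(\zeta)t}(G_u-\gamma G)(t,u)\,dt=
\begin{cases}(\zeta-\gamma)e^{\zeta u},&u<0,\\ (\zeta'-\gamma)e^{\zeta'u},&u>0.\end{cases}
\]
Take $\lambda$ so large that $\zeta>N$ and $\zeta'<0$. The integrands in the two standard formulas have constant sign in $t$, so (\ref{fgrowth}) allows us to apply Fubini's theorem. We find that $\Delta(\cdot,\xi)$ is integrable near $t=0$ and that
\begin{align*}
\theta^2\lambda\int_0^\infty e^{\Lambda(\zeta)t}\Delta(t,\xi)\,dt
={}&(\zeta-\gamma)\int_\xi^\infty e^{\zeta(\xi-z)}f(z)\,dz\\
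&+(\zeta'-\gamma)\int_{-\infty}^\xi e^{\zeta'(\xi-z)}f(z)\,dz .
\end{align*}
Define $P$ near $\pm\infty$ on the real axis by (\ref{P}). Splitting the last two integrals at $0$, we obtain
\begin{equation}\label{resolvent}
e^{\lambda\xi}P(\zeta)-e^{-\lambda\xi}P(\zeta')=\lambda R_\xi(\zeta),
\end{equation}
where
\begin{align*}
e^{m\xi}R_\xi(\zeta)={}&\theta^2\int_0^\infty e^{\Lambda(\zeta)t}\Delta(t,\xi)\,dt\\
&+\int_0^\xi\frac{(\zeta-\gamma)e^{\zeta(\xi-z)}-(\zeta'-\gamma)e^{\zeta'(\xi-z)}}{\lambda}\,f(z)\,dz .
\end{align*}
Both terms of $R_\xi$ are even in $\lambda$, so both sides of (\ref{resolvent}) are odd in $\lambda$. Hence (\ref{resolvent}) holds for all real $\zeta$ of large modulus. The second term is entire. If $\Delta(t,\xi)=O(e^{-ct})$, the first term, and therefore $R_\xi$, is holomorphic on $\Omega_c$.

In case (a), $\Omega_c^-\subset\{\re\zeta<0\}$, so we may put $P=(\zeta-\gamma)M_-$ on $\Omega_c^-$. On $\Omega_c^+$ we put $P(\zeta)=e^{-2\lambda\xi}P(\zeta')+\lambda e^{-\lambda\xi}R_\xi(\zeta)$. By (\ref{resolvent}) this is the required continuation.

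In case (b), we eliminate $P(\zeta')$ from the two equations (\ref{resolvent}) and get
\[
P(\zeta)=\frac{\lambda}{2\sinh(\lambda(\xi_1-\xi_2))}
\Big(e^{-\lambda\xi_2}R_{\xi_1}(\zeta)-e^{-\lambda\xi_1}R_{\xi_2}(\zeta)\Big).
\]
The right side extends $P$ meromorphically to $\Omega_c$. Its poles can lie only at nonreal points of the line $\re\zeta=m$. If $c\le c_*$, this line misses $\Omega_c$ and we are done. If $c>c_*$, then $P/(\zeta-\gamma)$ continues $M_-$ holomorphically along $(-\infty,\gamma)$. By Lemma \ref{landau}, $M_-$ converges for $\re\zeta<\gamma$. Therefore $P=(\zeta-\gamma)M_-$ on the connected set $\Omega_c\cap\{\re\zeta<\gamma\}$. Since $m<\gamma$, there are no poles.
\qed

By (\ref{key}), the error at a fixed wealth level controls $\Delta$ only along a curve, which might escape to infinity. The third lemma rules this out when the error decays exponentially.

\begin{lemma}\label{onelevel}
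For every $x_0>0$ we have $c_U\ge\min\{c(x_0),r\}$.
\end{lemma}

\pf Let $0<c<\min\{c(x_0),r\}$ and $s(t)=\xi(t,x_0)$. We first show that, for some $K>0$,
\begin{equation}\label{left}
|\Delta(t,\xi)|\le Ke^{-ct},\qquad t\ge1,\ \xi\le s(t).
\end{equation}
By Lemma \ref{portfolio} and the choice of $c$, there is a $K$ for which (\ref{left}) holds on the curve $\xi=s(t)$ and on the half-line $t=1$. The functions $v_\pm=Ke^{-ct}\pm\Delta$ satisfy $\mathcal Lv_\pm=K(r-c)e^{-ct}\ge0$. Suppose one of them, call it $v$, takes a negative value on $\{1\le t\le T,\ \xi\le s(t)\}$. Since $\Delta\to0$ uniformly there as $\xi\to-\infty$, $v$ attains a negative minimum at a point with $t>1$ and $\xi<s(t)$. At this point $v_t\le0$, $v_\xi=0$, $v_{\xi\xi}\ge0$ and $rv<0$, so $\mathcal Lv<0$. This contradiction proves (\ref{left}).

Next we control the curve. The equation $\mathcal Lw=0$ can be written as
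\[
w_t=\frac{\theta^2}{2}\Delta_\xi+\frac r\gamma\Delta .
\]
To remove the derivative of $\Delta$, take a smooth probability density $\chi$ with support in $(0,1)$ and put $\tilde w(t,\xi)=\int\chi(u)w(t,\xi-u)\,du$. Then $\tilde w_\xi>0$, $w(t,\xi-1)\le\tilde w(t,\xi)\le w(t,\xi)$, and
\begin{align*}
\tilde w_t&=\int\Big(\frac{\theta^2}{2}\chi'(u)+\frac r\gamma\chi(u)\Big)\Delta(t,\xi-u)\,du,\\
\tilde w_\xi-\gamma\tilde w&=\int\chi(u)\Delta(t,\xi-u)\,du .
\end{align*}
By (\ref{left}) there is a constant $K'$ such that
\begin{equation}\label{smoothed}
|\tilde w_t|\le K'e^{-ct},\qquad |\tilde w_\xi-\gamma\tilde w|\le Ke^{-ct},\qquad t\ge1,\ \xi\le s(t).
\end{equation}
Moreover,
\[
\tilde w(t,s(t))\ge w(t,s(t)-1)=e^{-\gamma}x_0-\int_0^1e^{-\gamma u}\Delta(t,s(t)-1+u)\,du\ge e^{-\gamma}x_0-Ke^{-ct}.
\]
Let $x_1=e^{-\gamma}x_0/2$ and define the smooth curve $\tilde s$ by $\tilde w(t,\tilde s(t))=x_1$. For large $t$ we have $\tilde s(t)<s(t)$, and so (\ref{smoothed}) gives
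\[
|\tilde s'(t)|=\frac{|\tilde w_t(t,\tilde s(t))|}{\tilde w_\xi(t,\tilde s(t))}\le\frac{K'e^{-ct}}{\gamma x_1-Ke^{-ct}} .
\]
Thus $\tilde s(t)$ has a finite limit $\xi_0$.

For large $t$ we now have $\xi_0-1<s(t)$, so $\Delta(t,\xi_0-1)=O(e^{-ct})$ by (\ref{left}). By Lemma \ref{inverse}(a), $M$ continues to $\Omega_c$. Also $w(t,\xi_0+1)\ge\tilde w(t,\tilde s(t))=x_1$ for large $t$, so Lemma \ref{direct} shows that $k>0$. Hence $c_U\ge c$.
\qed

We come to the main result of the paper.

\begin{theorem}\label{main}
Let $r>0$, $p<1$ and $\gamma=1/(1-p)$, and let $U$ satisfy Assumption \ref{utility}.
\begin{enumerate}
\item[\rm(i)] The following statements are equivalent:
\begin{enumerate}
\item[\rm(a)] $c(x)>0$ for some $x>0$;
\item[\rm(b)] {\rm(\ref{rate})} holds for some $c>0$ and some locally bounded $D$;
\item[\rm(c)] $c_U>0$;
\item[\rm(d)] the integral $Z(\zeta)$ in {\rm(\ref{zeta})} converges for $\re\zeta>\gamma$ and extends meromorphically to a neighborhood of $\gamma$ with a simple pole at $\gamma$.
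\end{enumerate}
\item[\rm(ii)] For every $0<c<c_U$, {\rm(\ref{rate})} holds with a locally bounded $D$. Moreover,
\[
c(x)=c_U
\]
for all $x>0$ with at most one exception. There is no exception if $c_U<r$.
\end{enumerate}
\end{theorem}

\pf We begin with (ii). Suppose $c_U>0$ and let $0<c<c_U$. Then $k>0$ by Lemma \ref{direct}. Put $\xi_x=\gamma^{-1}\ln(x/k)$. The estimates that follow are uniform for $x$ in compact subsets of $(0,\infty)$. By Lemma \ref{direct}, $w(t,\xi_x-1)<x<w(t,\xi_x+1)$ for large $t$, so $|\xi(t,x)-\xi_x|<1$. The same lemma then gives $ke^{\gamma\xi(t,x)}=x+O(e^{-ct})$, that is,
\[
\xi(t,x)-\xi_x=O(e^{-ct}).
\]
It also shows that $\Delta$ and $\Delta_\xi$ are $O(e^{-ct})$, locally uniformly in $\xi$. By (\ref{key}) and the continuity of $\Err$, (\ref{rate}) holds with a locally bounded $D$. In particular $c(x)\ge c_U$ for all $x$, which is trivially true when $c_U=0$ as well. The mean value theorem gives the finer relation
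\begin{equation}\label{double}
\Err(t,x)=\frac\theta\sigma\,\Delta(t,\xi_x)+O(e^{-2ct}).
\end{equation}

If $c_U<r$, Lemma \ref{onelevel} gives $c(x)\le c_U$ for all $x$, and so there is no exception. If $c_U=\infty$ there is nothing more to prove. In the remaining case, suppose that $c(x_1)>c_U$ and $c(x_2)>c_U$ with $x_1\ne x_2$. Choose $c_1$ with
\[
c_U<c_1<\min\{c(x_1),c(x_2),2c_U\}.
\]
By (\ref{double}) with $c=c_1/2$, we have $\Delta(t,\xi)=O(e^{-c_1t})$ at the two distinct points $\xi_{x_1}$ and $\xi_{x_2}$. By Lemma \ref{inverse}(b), $M$ continues to $\Omega_{c_1}$, and the residue is still $k\neq0$. This contradicts (\ref{cU}) and proves (ii).

In (i), (c) implies (b) by (ii), (b) clearly implies (a), and (a) implies (c) by Lemma \ref{onelevel}. It remains to compare (c) and (d). Since $I(y)$ is the Lebesgue measure of $\{x>0:U'(x)>y\}$, Tonelli's theorem gives, for real $\zeta>0$,
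\[
\zeta M_+(\zeta)=\int_0^\infty\min\{U'(x),1\}^\zeta\,dx,
\]
where both sides may be infinite. The right side differs from $Z(\zeta)$ by an entire function, because $U'\ge U'(1)>0$ on $(0,1]$, $U'\le U'(1)$ on $[1,\infty)$, and $U'(\infty)=0$. As $\gamma>0$, (d) is equivalent to the same statement with $M_+$ in place of $Z$.

If (c) holds, then $P/(\zeta-\gamma)$ continues $M_+$ along $(\gamma,\infty)$. By Lemma \ref{landau}, $M_+$ converges for $\re\zeta>\gamma$, and it has a simple pole at $\gamma$ because $k\ne0$.

Conversely, if (d) holds, then $(\zeta-\gamma)M_+$ is holomorphic on the union of $\{\re\zeta>\gamma\}$ and a disc centered at $\gamma$, and is nonzero at $\gamma$. Let $c\le r$. A point $a+i\omega$ of $\Omega_c^+$ with $a\le\gamma$ satisfies $a>m$, $0\le\Lambda(a)<c$ and $\theta^2\omega^2/2<c$. For small $c$ all such points lie in the disc. Since $M_-$ is holomorphic on $\Omega_c^-\subset\{\re\zeta<0\}$, $M$ continues to $\Omega_c$ with nonzero residue, and (c) holds.
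\qed

We next ask how large $c_U$ can be. The value $c_*$ in (\ref{mc}) is a threshold, because the two components of $\Omega_c$ merge there and the two halves of $M$ must then continue each other. We say that $U$ is {\it of power form} if $U'(x)$ is a constant multiple of $x^{p-1}$.

\begin{theorem}\label{rigid}
Under the assumptions of Theorem \ref{main}, the following hold.
\begin{enumerate}
\item[\rm(i)] If $c_U>c_*$, then $h(z)=e^{-\gamma z}f(z)-k$ is a tempered distribution whose Fourier transform vanishes on $\{|\omega|<\sqrt{2c_U}/\theta\}$.
\item[\rm(ii)] $c_U=\infty$ if and only if $U$ is of power form.
\item[\rm(iii)] If {\rm(\ref{CH})} holds for some $\alpha>0$ and $U$ is not of power form, then $c_U\le c_*$.
\end{enumerate}
\end{theorem}

\pf (i) Let $c_*<c<c_U$. The function $F(\zeta)=(P(\zeta)-k)/(\zeta-\gamma)$ is holomorphic on $\Omega_c\supset\R$. By Lemma \ref{landau}, $M_+$ converges for $\re\zeta>\gamma$ and $M_-$ for $\re\zeta<\gamma$. Hence, on $\Omega_c$,
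\begin{equation}\label{F}
F(\zeta)=\begin{cases}\displaystyle\int_0^\infty e^{(\gamma-\zeta)z}h(z)\,dz,&\re\zeta>\gamma,\\[3mm]
\displaystyle-\int_{-\infty}^0e^{(\gamma-\zeta)z}h(z)\,dz,&\re\zeta<\gamma.\end{cases}
\end{equation}
We have $h+k\ge0$ and, as $\epsilon\downarrow0$,
\[
\int_\R e^{-\epsilon|z|}(h(z)+k)\,dz=M_+(\gamma+\epsilon)-M_-(\gamma-\epsilon)=O(1/\epsilon).
\]
So $\int_{-L}^L|h|\,dz=O(L)$ as $L\to\infty$. Therefore $h$ is tempered, and $e^{-\epsilon|z|}h\to h$ as tempered distributions. We conclude by Carleman's argument. For $\omega$ in a compact subset of $\{\theta^2\omega^2/2<c\}$ and small $\epsilon$, the Fourier transform of $e^{-\epsilon|z|}h$ equals $F(\gamma+\epsilon+i\omega)-F(\gamma-\epsilon+i\omega)$. This tends to $0$ uniformly, because $\gamma+i\omega\in\Omega_c$. Now let $c\uparrow c_U$.

(ii) If $c_U=\infty$, then $h=0$ a.e.\ by (i). As $I$ is monotone, $I(y)=ky^{-\gamma}$ for all $y$, and $U$ is of power form. Conversely, for such $U$ the function $P$ is a positive constant.

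(iii) Suppose $c_U>c_*$. By (\ref{CH}), $k=\lim_{\zeta\downarrow\gamma}(\zeta-\gamma)M_+(\zeta)=1$ and $|h(z)|\le Ke^{-\alpha z}$ for $z\ge0$. So the first integral in (\ref{F}) converges for $\re\zeta>\gamma-\alpha$, and it equals $F$ on $(\gamma-\alpha,\infty)$ by analyticity. Comparing it with the second integral, we see that $\int_\R e^{(\gamma-\zeta)z}h(z)\,dz$ vanishes on the interval $(\gamma-\alpha,\gamma)$, and hence on the vertical strip over it. By uniqueness of the Fourier transform $h=0$ a.e., so $U$ is of power form.
\qed

When $M$ is known in closed form, $c_U$ is found by inspection, without solving the investment problem.

\begin{example}{\rm
For $I(y)=y^{-4}+y^{-2}$ and $\gamma=4$, both halves of $M$ equal $1/(\zeta-4)+1/(\zeta-2)$. So $c_U=\Lambda(2)=r/2+2\theta^2$, in agreement with the closed-form solution of Bian and Zheng (2015, Example 3.15).

For the shifted power utility with $U'(x)=(1+x)^{p-1}$, we have $M_+=1/(\zeta-\gamma)-1/\zeta$ and $M_-=0$. If $m<0$, that is, if $r>\gamma^2\theta^2/2$, the pole at $0$ gives $c_U=\Lambda(0)=r$. Otherwise this pole lies outside $\Omega^+_{c_*}$, and $c_U=c_*$ by Theorem \ref{rigid}(iii).
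}\end{example}

\begin{example}\label{grid}{\rm
Let $\rho>1$ and $U'(x)=\rho^{n(p-1)}$ for $\rho^n\le x<\rho^{n+1}$, $n\in\mathbb Z$. Up to an affine transformation, $U$ is the linear interpolation of the power utility on a geometric grid. The function $U'$ is not regularly varying and $y^\gamma I(y)$ has no limit at $0$. With $d=(1-p)\ln\rho$, we have $f(z)=\rho^{n+1}$ for $nd<z\le(n+1)d$. Summing geometric series gives
\[
M_\pm(\zeta)=\frac{\rho\,(1-e^{-\zeta d})}{\zeta\,(1-e^{(\gamma-\zeta)d})}.
\]
The poles are the points $\gamma+2\pi in/d$, and they are simple. Hence
\[
c_U=\re\Lambda(\gamma+2\pi i/d)=\frac{2\pi^2\theta^2}{(1-p)^2(\ln\rho)^2}.
\]
This exponent does not depend on $r$ for given $\theta$, and it tends to infinity as $\rho\downarrow1$.
}\end{example}

\begin{example}{\rm
The exceptional wealth level in Theorem \ref{main} can occur. Let $\psi\ne0$ be odd, smooth and compactly supported, and put
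\[
f(z)=e^{\gamma z}+\epsilon e^{mz}\big(\psi'(z)+(\gamma-m)\psi(z)\big).
\]
For small $\epsilon>0$ we have $f'>0$, so $f$ comes from a utility that satisfies Assumption \ref{utility} and (\ref{CH}) and is not of power form. Each half of $M$ is $1/(\zeta-\gamma)$ plus an entire function. Hence $k=1$ and $c_U\ge c_*$, and so $c_U=c_*$ by Theorem \ref{rigid}(iii). On the other hand, by (\ref{kernel}),
\[
\Delta(t,0)=\int_\R G(t,-z)(f'-\gamma f)(z)\,dz
=\epsilon e^{-c_*t}\int_\R\phi_t(z)\big(\psi''-(\gamma-m)^2\psi\big)(z)\,dz=0,
\]
since the last integrand is odd. Now (\ref{double}) with $x=1$ gives $c(1)\ge2c_*$.
}\end{example}

\section{Explicit Error Bounds and Sharp Conditions}
In this section we consider utilities whose inverse marginal utility is close to a power. We first give an error bound with explicit constants. Its proof is an elementary comparison with powers, in the spirit of Cox and Huang (1992) and Bian and Zheng (2019). The point is to choose the two comparison powers optimally. The results of Section 3 will then show that the resulting exponent cannot be improved.

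\begin{theorem}\label{explicit}
Let $r\ge0$ and let $U$ satisfy Assumption \ref{utility}. Suppose that, for some $K>0$, $0\le\beta<\gamma$ and $\delta\ge0$,
\[
|I(y)-y^{-\gamma}|\le\begin{cases}Ky^{-\beta},&y\le1,\\ Ky^{-\delta},&y>1.\end{cases}
\]
Put $b_1=\max\{\beta,m\}$, $b_2=\min\{\delta,m\}$ and
\[
\eta_j(t,x)=K\,2^{|b_j|/\gamma}\,x^{b_j/\gamma}\,e^{-\Lambda(b_j)t},\qquad j=1,2 .
\]
Then, for all $t,x>0$ such that $\eta_1(t,x)+\eta_2(t,x)\le x/2$,
\begin{equation}\label{bound}
|\Err(t,x)|\le\frac\theta\sigma\sum_{j=1}^2\Big(\gamma-b_j+\frac1{\theta\sqrt t}\Big)\eta_j(t,x).
\end{equation}
\end{theorem}

\pf Let $g(z)=f(z)-e^{\gamma z}$. Since $b_1\ge\beta$ and $b_2\le\delta$, we have $|g(z)|\le K(e^{b_1z}+e^{b_2z})$ on $\R$. By (\ref{symbol}),
\begin{align*}
w(t,\xi)-e^{\gamma\xi}&=\int_\R G(t,u)g(\xi-u)\,du,\\
\Delta(t,\xi)&=\int_\R(G_u-\gamma G)(t,u)g(\xi-u)\,du .
\end{align*}
For real $b$, the function $u\mapsto e^{\Lambda(b)t-bu}G(t,u)$ is the normal density with mean $(m-b)\theta^2t$ and variance $\theta^2t$. Under this density $G_u/G=m-u/(\theta^2t)$ has mean $b$ and variance $1/(\theta^2t)$. Hence, for $b<\gamma$,
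\[
\int_\R|G_u-\gamma G|\,e^{-bu}\,du\le\Big(\gamma-b+\frac1{\theta\sqrt t}\Big)e^{-\Lambda(b)t}.
\]
On the interval $J=\{\xi:\ x/2\le e^{\gamma\xi}\le2x\}$ we have $Ke^{b_j\xi-\Lambda(b_j)t}\le\eta_j$. So on $J$,
\[
|w-e^{\gamma\xi}|\le\eta_1+\eta_2\le\frac x2,\qquad
|\Delta|\le\sum_{j=1}^2\Big(\gamma-b_j+\frac1{\theta\sqrt t}\Big)\eta_j .
\]
The first inequality shows that $w\le x$ at the left end of $J$ and $w>x$ at the right end. Thus $\xi(t,x)\in J$, and (\ref{bound}) follows from the second inequality and (\ref{key}).
\qed

We can now give the sharp form of the rate in Theorem 3.13 of Bian and Zheng (2015). For $0<\alpha\le\gamma$ let
\begin{equation}\label{calpha}
c_\alpha=\min\Big\{\Lambda\big(\max\{\gamma-\alpha,m\}\big),\ \Lambda\big(\min\{1,m\}\big)\Big\}.
\end{equation}

\begin{corollary}\label{sharp}
Let $r\ge0$ and $0<\alpha\le\gamma$.
\begin{enumerate}
\item[\rm(i)] We have $c_\alpha>0$ and $c_\alpha\ge r\alpha/\gamma$. The second inequality is strict if $\alpha<\gamma$.
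\item[\rm(ii)] If $U$ satisfies Assumption \ref{utility} and {\rm(\ref{CH})}, and $U(0)$ is finite, then {\rm(\ref{rate})} holds with $c=c_\alpha$ and a locally bounded $D$.
\item[\rm(iii)] If $r>0$, there is a utility as in {\rm(ii)}, with $U(0)=0$ and $V\in C^1(0,\infty)$, such that $c(x)=c_\alpha$ for all $x>0$ with at most one exception.
\end{enumerate}
\end{corollary}

\pf (i) The two numbers in (\ref{calpha}) are the maxima of $\Lambda$ over $[\gamma-\alpha,\infty)$ and over $(-\infty,1]$. So they are at least
\[
\Lambda(\gamma-\alpha)=\frac{r\alpha}\gamma+\frac{\theta^2}{2}\alpha(\gamma-\alpha)\qquad\mbox{and}\qquad\Lambda(0)=r,
\]
respectively. This proves (i) for $r>0$. If $r=0$, both intervals meet $(0,\gamma)$, where $\Lambda>0$.

(ii) Since $V(y)\ge U(0)$, we have $yI(y)\le U(I(1))-U(0)$ for $y\ge1$. After enlarging $K$, Theorem \ref{explicit} applies with $\beta=\gamma-\alpha$ and $\delta=\min\{1,\gamma\}$. As $m<\gamma$, we get $b_2=\min\{1,m\}$, so $\min_j\Lambda(b_j)=c_\alpha>0$. Hence (\ref{bound}) holds for all large $t$, locally uniformly in $x$. The remaining $t\ge1$ are covered by the continuity of $\Err$.

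(iii) Let
\[
f(z)=\begin{cases}e^{\gamma z}+e^{(\gamma-\alpha)z},&z\ge0,\\ 2e^z/(1+z^2),&z<0.\end{cases}
\]
Then $I(y)=f(-\ln y)$ is a continuous, strictly decreasing bijection of $(0,\infty)$. It satisfies (\ref{CH}) and $\int_1^\infty I(y)\,dy<\infty$. So $U(x)=\int_0^xI^{-1}(u)\,du$ is finite, $U(0)=0$ and $V\in C^1$. Assumption \ref{utility} holds because $U'(x)\le(x/2)^{p-1}$ for $x\ge2$. By (ii) and Theorem \ref{main}, it suffices to show that $c_U\le c_\alpha$.

Theorem \ref{rigid}(iii) gives $c_U\le c_*=\Lambda(m)$. Suppose $\gamma-\alpha>m$. Then $\Omega_c$ contains $[\gamma-\alpha,\infty)$ for every $c>\Lambda(\gamma-\alpha)$, while $M_+=1/(\zeta-\gamma)+1/(\zeta-\gamma+\alpha)$ has a pole at $\gamma-\alpha$. Hence $c_U\le\Lambda(\gamma-\alpha)$. Suppose $m>1$. Then $\gamma>1$, and $\Omega_c$ contains $(-\infty,1]$ for every $c>\Lambda(1)$. The integral $M_-$ converges for real $\zeta\le1$ and diverges for $\zeta>1$, so it is singular at $1$ by Lemma \ref{landau}. Hence $c_U\le\Lambda(1)$. Together these bounds give $c_U\le c_\alpha$.
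\qed

\begin{remark}{\rm
If $m\le\min\{1,\gamma-\alpha\}$, then
\[
c_\alpha=\frac{r\alpha}{\gamma}+\frac{\theta^2}{2}\alpha(\gamma-\alpha).
\]
The first term is the exponent of Bian and Zheng (2015), and the second is the contribution of the risk premium. For $r=0.02$, $\theta=0.4$, $\gamma=2$ and $\alpha=1$ we have $m=15/16$, and the two terms are $0.01$ and $0.08$. The time needed to halve the error bound falls from about $69$ years to less than $8$.
}\end{remark}

Example \ref{grid} shows that (\ref{CH}) is not necessary for exponential convergence. Our last result shows that only oscillation can make it so. Its hypothesis holds if, for large $x$, $U$ is $C^2$ with $U''<0$ and the relative risk aversion $-xU''(x)/U'(x)$ stays on one side of $1-p$. Indeed, in that case $y^\gamma I(y)=(x^{1-p}U'(x))^\gamma$ with $x=I(y)$ for small $y$.

\begin{corollary}\label{converse}
Under the assumptions of Theorem \ref{main}, suppose that $y^\gamma I(y)$ is monotone near $0$. Then the convergence is exponential, at one or equivalently at all wealth levels, if and only if there are $k,\alpha>0$ such that $y^\gamma I(y)=k+O(y^\alpha)$ as $y\to0$.
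\end{corollary}

\pf We use condition (d) of Theorem \ref{main} in its equivalent form for $M_+$. If the expansion holds, then $M_+(\zeta)-k/(\zeta-\gamma)$ is holomorphic for $\re\zeta>\gamma-\alpha$, and (d) follows.

Conversely, assume (d), with residue $k>0$. By monotonicity $e^{-\gamma z}f(z)$ has a limit in $[0,\infty]$ as $z\to\infty$. This limit equals the Abel mean $\lim_{\epsilon\downarrow0}\epsilon M_+(\gamma+\epsilon)=k$. So, for large $z$, the function $h(z)=e^{-\gamma z}f(z)-k$ has one sign and $|h|$ is nonincreasing. Its Laplace transform $M_+(\gamma+\zeta)-k/\zeta$ converges for $\re\zeta>0$ and is holomorphic at $0$. By Lemma \ref{landau}, $\int_0^\infty e^{\alpha z}|h(z)|\,dz<\infty$ for some $\alpha>0$. Finally, for large $z$, $|h(z)|\le\int_{z-1}^z|h(u)|\,du=O(e^{-\alpha z})$.
\qed

\begin{example}{\rm
Let $U$ be a smooth, strictly concave utility with $U(0)=0$ and $U'(x)=x^{p-1}e^{1/\ln x}$ for large $x$. Its relative risk aversion there is $1-p+(\ln x)^{-2}$, and $x^{1-p}U'(x)\to1$. The turnpike property holds by Bian and Zheng (2015, Corollary 3.7 and Theorem 3.13). However, $y^\gamma I(y)-1$ is of exact order $1/|\ln y|$ as $y\to0$. By Corollary \ref{converse}, there is no wealth level at which the convergence is exponential.
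}\end{example}

\section{Conclusions}
For a Black--Scholes market with a positive interest rate and a concave, strictly increasing utility of at most sublinear power growth, we have shown that exponential convergence to the Merton portfolio is equivalent to a simple pole condition on the marginal utility. The remaining singularities of the Mellin transform of the inverse marginal utility determine the exact exponent at all wealth levels but at most one. This yields the best possible exponent under the hypotheses of Bian and Zheng (2015), and shows that their condition is necessary, up to scaling, when risk aversion does not oscillate around $1-p$. We have not classified rates that are slower than exponential, and our proofs rely on constant market coefficients. In stochastic factor models one may expect a principal eigenvalue to take the place of the quadratic $\Lambda$. Whether an exact formula holds there remains open.

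\begin{thebibliography}{99}
\bibitem{BZ15} Bian, B. and Zheng, H. (2015). Turnpike property and convergence rate for an investment model with general utility functions. {\it Journal of Economic Dynamics and Control} 51, 28--49. arXiv:1409.7802.

\bibitem{BZ19} Bian, B. and Zheng, H. (2019). Turnpike property and convergence rate for an investment and consumption model. {\it Mathematics and Financial Economics} 13, 227--251. arXiv:1808.04265.

\bibitem{CH92} Cox, J. C. and Huang, C. (1992). A continuous-time portfolio turnpike theorem. {\it Journal of Economic Dynamics and Control} 16, 491--507.

\bibitem{DRB99} Dybvig, P. H., Rogers, L. C. G. and Back, K. (1999). Portfolio turnpikes. {\it Review of Financial Studies} 12, 165--195.

\bibitem{FGD95} Flajolet, P., Gourdon, X. and Dumas, P. (1995). Mellin transforms and asymptotics: harmonic sums. {\it Theoretical Computer Science} 144, 3--58.

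\bibitem{GZ17} Geng, T. and Zariphopoulou, T. (2017). Temporal and spatial turnpike-type results under forward time-monotone performance criteria. arXiv:1702.05649.

\bibitem{GKRX14} Guasoni, P., Kardaras, C., Robertson, S. and Xing, H. (2014). Abstract, classic, and explicit turnpikes. {\it Finance and Stochastics} 18, 75--114.

\bibitem{HZ99} Huang, C. and Zariphopoulou, T. (1999). Turnpike behavior of long-term investments. {\it Finance and Stochastics} 3, 15--34.

\bibitem{HR83} Huberman, G. and Ross, S. (1983). Portfolio turnpike theorems, risk aversion, and regularly varying utility functions. {\it Econometrica} 51, 1345--1362.

\bibitem{KZ17} K\"allblad, S. and Zariphopoulou, T. (2017). On the Black's equation for the risk tolerance function. arXiv:1705.07472.

\bibitem{KS98} Karatzas, I. and Shreve, S. E. (1998). {\it Methods of Mathematical Finance}. Springer.

\bibitem{K04} Katznelson, Y. (2004). {\it An Introduction to Harmonic Analysis}, third edition. Cambridge University Press.

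\bibitem{W41} Widder, D. V. (1941). {\it The Laplace Transform}. Princeton University Press.

\bibitem{Y25} Yamamichi, H. (2025). Convergence rates for portfolio turnpikes in stochastic factor models. arXiv:2512.00346.
\end{thebibliography}

\end{document}
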